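# Recovery of evolutionary trees from short sequences with dependent sites

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm that reconstructs a binary evolutionary tree from aligned sequences without assuming that the sites evolve independently, identically, or by a known mechanism. We assume that substitutions occur one at a time and that each of them, given the past, falls on any specified site with probability at most $1/w$. The algorithm receives a lower bound $M$ and an upper bound $G$ on the number of substitutions per edge. If $M\ge C(G^2/w+\ln(n/\delta))$, where $n$ is the number of leaves and $C$ is an absolute constant, then the probability that the bounds hold and the algorithm fails is at most $\delta$.

In continuous time, substitution rates may depend arbitrarily on the past of all sites and all lineages, provided that the fastest rate is at most one and the mean rate is bounded below by a constant. Then $\mathcal O(f^{-1}\log n)$ sites suffice for every tree with edge durations in a known interval $[f,g]$, as long as $f$ exceeds a constant times $g^2$. For this class of processes, both conditions are optimal up to constant factors. On sequences of length $\ell$ the algorithm takes $\mathcal O(n^4\ell\log n)$ time, and $\mathcal O(n^2\ell\log n)$ time if $G/M$ is bounded. The constants are very large.

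## 1 Introduction

How much must be known about the mechanism of mutation before a large evolutionary tree can be recovered? Csűrös (2002) gave a quadratic-time algorithm that works from polynomially long sequences and needs no knowledge of the mutation matrices. Its guarantee does require the sites to be independent and identically distributed, and molecular sequences are neither. Substitution rates depend on neighboring nucleotides (Jensen and Pedersen 2000; Siepel and Haussler 2004) and on residues that touch in the folded protein (Robinson et al. 2003). Selection can also drive separate lineages toward the same sequence. Under such effects the columns of an alignment are no longer repeated trials, and the whole alignment is a single observation.

We show that none of this prevents efficient recovery, provided that edges are short and the location of the next substitution is hard to predict. Logarithmic sequence length then suffices for trees of every shape and size. We also determine, up to a constant factor, how short an edge may be relative to the longest one before recovery becomes impossible. The algorithm is called Iterated Median Triplets (IMT).

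### 1.1 Diffuse sequence evolution

Fix a finite alphabet $\mathcal A$ and a rooted binary tree with $n\ge4$ leaves, called *taxa*. Let $T$ be its topology: the unrooted tree in which the two edges at the root are merged into one.

A *history* consists of a root sequence in $\mathcal A^\ell$ and a finite list of *substitutions*. A substitution names an edge of the rooted tree, one of the $\ell$ sites, and a new letter, which differs from the letter it replaces. The substitutions on an edge are listed before those on the edges below it. The sequence $X_v$ at a vertex $v$ results from applying the substitutions between the root and $v$. Only the sequences of the taxa are observed.

**Definition 1.** A random history is *$w$-diffuse* if there is a filtration $(\mathcal F_t)$ with the following properties. The $\sigma$-field $\mathcal F_t$ determines the root sequence, the first $t-1$ substitutions, whether there is a $t$-th substitution, and its edge. For every site $i$,
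$$\mathbb P\{\text{substitution } t \text{ falls on site } i\mid\mathcal F_t\}\le 1/w .$$

One may think of $w$ as the number of sites that are free to change at any moment. The condition is that of a weak random source in the sense of Chor and Goldreich (1988). It places no restriction on the new letters.

Let $m_e$ be the number of substitutions on an edge $e$ of $T$, and let $D(u,v)$ be their number on the path between $u$ and $v$. For a real $M>0$ and an integer $G\ge M$, a history is *$(M,G)$-bounded*, or simply *bounded*, if $M\le m_e\le G$ for every edge of $T$.

The main examples evolve in continuous time. Each edge has a duration, and each site of each living lineage has a substitution rate at every moment. The rates are arbitrary predictable functions of the past of all lineages and of hidden random variables, and no two substitutions are simultaneous. We call the process *$\kappa$-even* if every rate is at most $1$, and the mean rate over the sites of a lineage is always at least $1/\kappa$.

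Given the past and the time and edge of the next substitution, its site is chosen in proportion to the rates. Hence a $\kappa$-even process is $(\ell/\kappa)$-diffuse. Subject to the two rate bounds, this class allows context dependence, epistasis, invariable sites, rates that vary across sites and over time, and interactions between lineages.

### 1.2 Efficient reconstruction with and without independence

For independent, identically distributed sites, Erdős et al. (1999) proved that polynomial sequence length suffices for polynomial-time recovery. Csűrös (2002) reduced the time to $\mathcal O(n^2)$, given the distance matrix. Logarithmic length suffices when edge lengths are below the Kesten–Stigum bound. For symmetric models this is due to Mossel (2004), Daskalakis et al. (2011), and Mihaescu et al. (2013). Roch (2010) treated reversible models, and Roch and Sly (2017) treated maximum likelihood, both with discretized edge lengths.

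Several works relax the model. Mossel and Roch (2013) allow an unknown distribution of rates across independent sites, with polynomial sequence length. Steel (2011) gives consistent methods for some models in which each independent site has its own edge lengths. Ganesh and Zhang (2019) allow random insertions and deletions. Each of these results relies on a specified form of the mutation process. We know of no earlier guarantee, for trees of unbounded depth and fixed edge durations, under unknown dependence between sites.

Our main result (Theorem 3) concerns $w$-diffuse histories with
$$M\ \ge\ C\Bigl(\frac{G^2}{w}+\ln\frac n\delta\Bigr),\qquad C=10^{11},\quad 0<\delta<1. \tag{1}$$
It states that IMT, given $M$ and $G$, recovers $T$ from every bounded history outside an event of probability $\delta$. For $\kappa$-even processes with fixed $\kappa$ and durations in $[f,g]$, this yields recovery from $\mathcal O(f^{-1}\log(n/\delta))$ sites whenever $f/g^2$ exceeds a constant (Corollary 8). Theorem 4 shows that, for fixed $\kappa\ge2$, neither requirement can be weakened by more than a constant factor.

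The condition on $f/g^2$ forces $g$ to be small. When sites are independent and follow a known model, the results cited above allow much longer edges.

### 1.3 Distance-based algorithms

In a diffuse history, Hamming distances are nearly additive over short paths. The error on a path with $s$ substitutions is of order $s^2/w$, apart from a logarithmic term. Algorithms for such distorted metrics (Mossel 2007) must measure paths whose number of edges is proportional to the depth of the tree, which can be of order $\log n$. They therefore need edges that shrink as $n$ grows.

No better distance formula removes this obstacle. Theorem 4(c) exhibits distinct topologies, with equal and arbitrarily short edges, under which every pair of taxa has the same joint distribution.

### 1.4 Recovering the topology from ancestral sequences

Let $h$ denote Hamming distance. The *median* $\operatorname{med}(x,y,z)$ of three sequences takes the majority letter at each site, and the letter of $x$ where there is no majority. The *center* of three vertices is the vertex common to the three paths between them. The median of three nearby sequences approximates the sequence at their center. One can thus hope to work inward from the taxa, using the subtrees already built to refresh the estimates. Recursive estimation of ancestors also underlies the algorithms of Mossel (2004), Daskalakis et al. (2011), and Mihaescu et al. (2013).

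The difficulty is that an algorithm cannot tell whether a subtree it has built is complete, since an undiscovered lineage may branch off any of its edges. There are exponentially many incomplete subtrees, and the data determine which ones are built. Reserving fresh sites for later steps does not help, because those sites depend on the others.

We therefore let the algorithm make mistakes. Our probability estimates concern only paths and complete subtrees of $T$, of which there are polynomially many. A local test ensures that a wrong ancestral sequence can be accepted only where the current forest has many defects in several directions. Such places are rare in a forest, and each wrong sequence is allowed only a bounded influence. The number of defects then halves in every round, much as in the decoding of expander codes (Sipser and Spielman 1996).

## 2 The IMT algorithm

We describe the ancestral estimates in §2.1 and bound their errors in §2.2. A round of the algorithm selects trustworthy estimates (§2.3), then adds new ones and connects them (§2.4). The running time is treated in §2.5. Throughout,
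$$\eta=M/200,\qquad R=140\,G,\qquad K=2^{35},\qquad N=\min\bigl\{2n,\ 3\cdot2^{\lceil75G/M\rceil}\bigr\}.$$

### 2.1 Estimating ancestral sequences

A *draft* is a forest of maximum degree three whose vertices include the taxa, each taxon having degree at most one. The *directions* at a vertex $u$ are the pieces into which the removal of $u$ splits its component.

A *branch* of a draft is a rooted subtree in which every vertex either has two children or is a taxon without children. A single taxon is a branch. The branches of $T$ are the components obtained by deleting one edge. A *sub-branch at depth $j$* consists of a vertex $j$ edges below the root, together with its descendants. A branch of a draft is *true* if it is also a branch of $T$, up to the names of the vertices that are not taxa.

For a branch $B$ and a site $i$, consider the labelings of $B$ by letters that agree with the taxa at site $i$ and minimize the number of edges with differently labeled ends. Let $x_B(i)$ be the first letter, in a fixed order on $\mathcal A$, that such a labeling gives to the root. The sequence $x_B$ depends only on the shape of $B$ and its taxa. It is computed by the recursion of Fitch (1971) and Hartigan (1973), which obtains the optimal root letters of a branch from those of its two sub-branches at depth one.

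### 2.2 Regular histories

**Definition 2.** A bounded history is *regular* if the following hold.

- **(R1)** For all vertices $u,v$ of $T$, we have $\min\{D(u,v),R\}-\eta\le h(X_u,X_v)\le D(u,v)$.
- **(R2)** For every branch $B$ of $T$ with root $v$, we have $h(x_B,X_v)\le3G$.
- **(R3)** Let $B_1,B_2,B_3$ be branches of $T$ with disjoint sets of taxa. If their roots are pairwise at $D$-distance at most $R$ and have center $c$, then $h(\operatorname{med}(x_{B_1},x_{B_2},x_{B_3}),X_c)\le\eta$.

To prove that regularity is likely, fix some disjoint sets of edges, called *classes*. A *slot* is a pair $(P,k)$, where $P$ is a class. It is filled by the $k$-th substitution on the edges of $P$, if there is one. A nonempty set of slots *strikes* site $i$ if all its slots are filled by substitutions at $i$.

**Lemma 1.** *Let the history be $w$-diffuse. Let $\mathcal W$ be a fixed family of finite nonempty sets of slots, and let $\mu=\sum_{W\in\mathcal W}w^{1-|W|}$. For $L>0$, the probability that at least $e^2\mu+L$ sites are struck by members of $\mathcal W$ is at most $e^{-L}$.*

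*Proof.* If $s$ sites are struck, then they are struck by $s$ disjoint members of $\mathcal W$. Fix disjoint $W_1,\dots,W_s$. Call a substitution a *trial* if it fills a slot of some $W_j$ in which another slot has already been filled. The trial succeeds if it falls on the same site as the first substitution of $W_j$.

Whether substitution $t$ is a trial, and which site it must match, are determined by $\mathcal F_t$. Each trial therefore succeeds with conditional probability at most $1/w$. For all the $W_j$ to strike, there must be $\sum_j(|W_j|-1)$ trials and all must succeed. This has probability at most $\prod_jw^{1-|W_j|}$.

Summing over the unordered choices of $W_1,\dots,W_s$ gives the bound $\mu^s/s!\le(e\mu/s)^s$. Take $s=\lceil e^2\mu+L\rceil$. □

The next lemma is a contour argument of Peierls type. Related conditions for the accuracy of parsimony at the root are given by Herbst et al. (2019).

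**Lemma 2.** *Let $B$ be a branch of $T$ with root $v$, and make each edge of $B$ a class. There is a fixed family of sets of slots, called witnesses, with at most $(256G)^j$ members of size $j$, such that in a bounded history every site with $x_B(i)\ne X_v(i)$ is struck by a witness. The witnesses of size one lie on the two edges below $v$.*

*Proof.* Take an optimal labeling $\varphi$ at site $i$ with $\varphi(v)\ne X_v(i)$. Let $U$ be the component containing $v$ of the set $\{u:\varphi(u)\ne X_u(i)\}$, and put $k=|U|$. The set $U$ contains no taxon. There are $2k$ edges from vertices of $U$ to their children, and $k+1$ of them leave $U$. Suppose that $t$ of the $2k$ edges carry a substitution at $i$.

The labeling $\varphi$ changes along every edge that leaves $U$ and carries no substitution at $i$. So it has at least $k+1-t$ changes on the $2k$ edges. Replacing $\varphi$ by the true letters on $U$ leaves at most $t$ changes on those edges and affects no others. Optimality gives $t\ge(k+1)/2$.

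Accordingly, form a witness by choosing a connected set $U\ni v$ of $k$ non-taxa, choosing $j=\lceil(k+1)/2\rceil$ of its $2k$ edges, and choosing one of the first $G$ slots on each. There are at most $4^k$ sets $U$ and at most $4^k$ subsets of the edges. Since $k\le2j-1$, the number of witnesses of size $j$ is at most $G^j\sum_{k<2j}16^k\le(256G)^j$. Finally, $j=1$ forces $U=\{v\}$. □

**Theorem 1.** *Suppose that the history is $w$-diffuse and that (1) holds. The probability that it is bounded but not regular is at most $\delta$.*

*Proof.* Put $L=5\ln(n/\delta)$, $A=400G$ and $\mu_0=12A^2/w$. From (1) and $M\le G$ we get
$$A\le w/2,\qquad 4(e^2\mu_0+L)\le\eta .$$
We list events of probability at most $e^{-L}$ each, outside which a bounded history is regular.

*Condition (R1).* The upper bound is immediate. For the lower bound, fix $u$ and $v$. Start two sequences at their most recent common ancestor. Apply the substitutions on the way to $u$ to the first sequence, and those on the way to $v$ to the second, in the order of the history. Let $\Delta$ be the current Hamming distance between the two.

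Call one of these substitutions *wasted* if, just before it, $\Delta\le2R$ and the two sequences differ at its site. This has conditional probability at most $2R/w$. Divide the substitutions of the path into consecutive blocks of $R$. The probability that a given block has at least $s$ wasted substitutions is at most
$$\binom Rs(2R/w)^s\le\mu_0^s/s! .$$
As in Lemma 1, the block has fewer than $e^2\mu_0+L$ of them, except with probability $e^{-L}$. We require this of the first $n$ blocks, which cover the path in a bounded history.

If $h(X_u,X_v)>R$, there is nothing to prove. Otherwise $\Delta\le2R$ throughout the last $\min\{D(u,v),R\}$ substitutions, which meet at most two blocks. Each of them raises $\Delta$ by one unless it is wasted, and a wasted one lowers $\Delta$ by at most one. Hence
$$h(X_u,X_v)\ge\min\{D(u,v),R\}-4(e^2\mu_0+L).$$

*Condition (R2).* Witnesses of size one strike at most $2G$ sites. For the other witnesses, the sum in Lemma 1 is at most $w\sum_{j\ge2}(A/w)^j\le\mu_0$. Except with probability $e^{-L}$, they strike at most $\eta\le G$ sites.

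*Condition (R3).* The three branches and the three paths from $c$ to their roots are edge-disjoint. Take each path as one class, and each edge of the branches as a class. An *arm witness* for $B_k$ is either a witness from Lemma 2 or a single slot among the first $R$ slots of the path to $B_k$. There are at most $A^j$ arm witnesses of size $j$ for each $B_k$.

Under the hypothesis of (R3), a site with $x_{B_k}(i)\ne X_c(i)$ is struck by an arm witness for $B_k$. The median can be wrong at $i$ only if this happens for two values of $k$. Apply Lemma 1 to the unions of two arm witnesses for different branches. Their sum is at most
$$3w\Bigl(\sum_{j\ge1}(A/w)^j\Bigr)^2\le\mu_0 .$$
So the median has at most $\eta$ wrong sites, except with probability $e^{-L}$.

The tree has fewer than $2n$ vertices and fewer than $4n$ branches. We have thus listed at most $2n^3+4n+11n^3\le n^5$ events, and $n^5e^{-L}\le\delta$. □

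### 2.3 Selecting estimates

A *tripod* of a draft consists of a vertex $u$ of degree three and three branches, one contained in each direction at $u$, whose roots are within three edges of $u$. Such a branch points away from $u$, so it is determined by its root. A vertex therefore has at most $7^3=343$ tripods, and a branch occurs in at most $7\cdot7^2=343$ tripods.

The *estimate* of a tripod with branches $B_1,B_2,B_3$ is $y=\operatorname{med}(x_{B_1},x_{B_2},x_{B_3})$. The tripod *passes* if, for every choice of sub-branches $B_k'$ of $B_k$ at depths between $0$ and $60$,
$$h(x_{B_j'},x_{B_k'})\le132\,G\quad(j\ne k),\qquad h\bigl(y,\operatorname{med}(x_{B_1'},x_{B_2'},x_{B_3'})\bigr)\le2\eta. \tag{2}$$

The algorithm keeps sets of sequences, whose members we call *points*. To *offer* a sequence to such a set is to add it if its distance from every current point exceeds $M/4$. Each round begins by forming a set $Y$ from the sequences of the taxa and offering it the estimates of all passing tripods.

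### 2.4 Finding and connecting new centers

The *list* of a point $p$ in a set $P$ consists of the other points of $P$ within distance $37G$ of $p$. If there are more than $2N$ of them, then $p$ is *crowded*, and only $2N$ of them, chosen arbitrarily, are kept on its list.

The algorithm enlarges $Y$ to a set $Z$ by offering medians of triplets from $Y$. Medians of nearby triplets are also used in median-joining networks (Bandelt et al. 1999). Here each point has a quota: once it has contributed to $K$ added medians, it is *exhausted* and is not used again. The quota limits the harm that a wrong point can do.

A pair $p,q\in Z$ is *vetoed* by $z\in Z$ if $\max\{h(p,z),h(q,z)\}<h(p,q)$. This is the rule that defines the relative neighborhood graph (Toussaint 1980). The pair is *admissible* if it is not vetoed and one of its points is on the list of the other in $Z$. The next draft is built greedily from admissible pairs, each taxon being identified with its own sequence.

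### 2.5 The algorithm and its running time

> **Algorithm** Iterated Median Triplets
>
> **Input:** the sequences of the $n$ taxa, and the bounds $M$ and $G$.
>
> **I1** Let $F$ consist of the taxa and no edges.
>
> **I2** Perform Lines I3–I6 a total of $\lceil\log_2 2n\rceil$ times.
>
> **I3** Let $Y$ consist of the sequences of the taxa. Offer to $Y$ the estimate of every passing tripod of $F$.
>
> **I4** Set $Z=Y$. For every $p\in Y$ and every two points $q,q'$ on its list in $Y$, offer $\operatorname{med}(p,q,q')$ to $Z$, unless one of $p,q,q'$ is exhausted in this round.
>
> **I5** If $|Z|>4n$, stop and report failure.
>
> **I6** Replace $F$ by the forest on $Z$ with no edges. For each admissible pair in turn, add it as an edge if $F$ remains a draft.
>
> **I7** Output $F$.

Figure 1: *The IMT algorithm.*

**Theorem 2.** *Over a fixed alphabet, IMT runs in $\mathcal O(n^2N^2\ell\log n)$ time. This is always $\mathcal O(n^4\ell\log n)$, and it is $\mathcal O(n^2\ell\log n)$ if $G/M$ is bounded.*

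*Proof.* Every draft has at most $4n$ vertices, and hence $\mathcal O(n)$ branches and tripods. All sequences $x_B$ are computed in $\mathcal O(n\ell)$ time, and each tripod needs a bounded number of comparisons. The set $Y$ has $\mathcal O(n)$ points, and by the quota so does $Z$. All distances and lists therefore cost $\mathcal O(n^2\ell)$.

Line I4 makes $\mathcal O(nN^2)$ offers, each costing $\mathcal O(n\ell)$. Line I6 examines $\mathcal O(nN)$ pairs, each in $\mathcal O(n)$ time. There are $\mathcal O(\log n)$ rounds. □

## 3 Statistical efficiency of the algorithm

We prove that IMT succeeds on every regular history. Regularity is assumed in Lemmas 4–7, and their proofs are deterministic.

**Definition 3.** Identify some vertices of a draft $F$ with distinct vertices of $T$, each taxon with itself. A vertex of $F$ or of $T$ is *flawed* unless it belongs to both and has the same neighbors in both. The *defect* of $F$ is the least number of flawed vertices over all identifications.

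The defect is zero exactly when $F=T$. A branch of either graph that contains no flawed vertex is also a branch of the other.

Consider a round that starts from a draft of defect $k$. Its analysis has three parts.

1. The set $Y$ has accurate points for all but $\mathcal O(k)$ vertices of $T$, and the number of its inaccurate points is a minute fraction of $k$ (Lemma 5).
2. The set $Z$ supplies nearly all the remaining vertices, while the number of inaccurate points grows by a bounded factor (Lemma 6).
3. The defect of the new draft is at most a constant times the number of absent vertices and inaccurate points (Lemma 7).

The first two parts use the following count.

**Lemma 3.** *Mark $k$ vertices in a forest of maximum degree three, and let $s\ge1$. At most $k/s$ vertices have three directions that each contain at least $s$ marked vertices.*

*Proof.* Root each component. Call a vertex heavy if its subtree contains at least $s$ marks. The minimal heavy vertices have disjoint subtrees, so there are at most $k/s$ of them. Each vertex to be counted has at least two heavy children, and there are no more such vertices than minimal heavy ones. □

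Let $P$ be $Y$ or $Z$. Its points are more than $M/4$ apart; for two taxa this follows from (R1). A point $p$ *represents* a vertex $v$ of $T$ if $h(p,X_v)\le\tau$, where $\tau=3\eta$ for $Y$ and $\tau=12\eta$ for $Z$. A point that represents no vertex is a *stray*. A vertex that no point represents is *missing*. Taxa are never missing.

**Lemma 4.** *Suppose that $P$ has $b$ strays.*

*(a) A point represents at most one vertex, and a vertex has at most one representative. If $p$ and $q$ represent $u$ and $v$, then*
$$\min\{D(u,v),R\}-M/8\ \le\ h(p,q)\ \le\ D(u,v)+M/8. \tag{3}$$

*(b) At most $b$ missing vertices $v$ have a point of $P$ within $M/4+12\eta$ of $X_v$.*

*(c) At most $b$ representatives are crowded.*

*Proof.* By (R1), the sequences at distinct vertices are at least $M-\eta$ apart. Since $M-\eta>2(M/4+12\eta)$, any sequence is within $M/4+12\eta$ of $X_v$ for at most one $v$. This gives the first claim of (a). It also gives (b), because a point this close to a missing vertex must be a stray.

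Two representatives of one vertex would be within $24\eta<M/4$ of each other, which is impossible. Inequality (3) follows from (R1) and $25\eta=M/8$.

For (c), consider the representatives within $37G$ of a given sequence. By (3), their vertices are pairwise at $D$-distance at most $75G$, and so at most $75G/M$ edges apart. There are thus at most $N$ of them. A crowded point must therefore have more than $N$ strays within $37G$, while each stray is within $37G$ of at most $N$ representatives. Counting these pairs proves (c). □

**Lemma 5.** *Suppose that $F$ has defect $k$ at the start of a round. If $Y$ has $a$ missing vertices and $b$ strays, then $b\le2^{-46}k$ and $a\le17k$.*

*Proof.* Fix an identification with $k$ flawed vertices.

*Strays.* Call a branch of $F$ *opaque* if none of its sub-branches at depths $0,\dots,60$ is true. A single taxon is a true branch. So an opaque branch has $2^{60}$ sub-branches at depth $60$, and each contains a flawed vertex. A child of its root then has at least $2^{58}$ flawed vertices in each of its three directions. A vertex is a child of the root of at most six branches. By Lemma 3 there are at most $6\cdot2^{-58}k$ opaque branches.

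Consider a passing tripod with no opaque branch. Choose true sub-branches $B_1',B_2',B_3'$ at depths at most $60$. By (2) and (R2), the true sequences at their roots in $T$ are pairwise within $138G$. By (R1), these roots are pairwise at $D$-distance less than $R$. The three sets of taxa are disjoint, so (R3) applies. Together with (2), it shows that the estimate of the tripod is within $3\eta$ of $X_c$ for some vertex $c$ of $T$.

Every stray thus comes from a tripod with an opaque branch, and
$$b\le343\cdot6\cdot2^{-58}k\le2^{-46}k .$$

*Missing vertices.* At most $10k$ vertices of $T$ are within two edges of a flawed vertex of $T$. Let $u$ be any other internal vertex.

Suppose that some direction at $u$ contains no flawless branch rooted within three edges of $u$. This direction has no taxon within two edges of $u$, since that taxon would be such a branch. It therefore contains four branches rooted three edges from $u$, each with a flawed vertex. Hence $u$ is two edges from a vertex with flawed vertices in all three directions. By Lemma 3, this happens for at most $6k$ vertices $u$.

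For each remaining $u$, choose a flawless branch in each direction, rooted within three edges of $u$. They form a tripod of both $T$ and $F$. The roots of their sub-branches at depths at most $60$ are within $63$ edges of $u$, and so pairwise at $D$-distance at most $126G$. By (R1) and (R2), the first inequality in (2) holds. By (R3), all the medians in (2) are within $\eta$ of $X_u$, so the second holds too.

The tripod passes, and its estimate is offered to $Y$. Thus $Y$ has a point within $M/4+\eta$ of $X_u$. By Lemma 4(b), at most $b$ of these vertices are missing. Altogether $a\le16k+b\le17k$. □

**Lemma 6.** *Suppose that $Y$ has $a$ missing vertices and $b$ strays, and that $Z$ has $a'$ missing vertices and $b'$ strays. Then $b'\le2^{36}b$ and $a'\le2^{-12}a+2^{36}b$.*

*Proof.* Suppose that Line I4 uses three representatives, of vertices $v_1,v_2,v_3$ with center $c$. The points are pairwise within $74G$, so $D(v_j,v_k)<R$ by (3). If $X_{v_j}$ and $X_{v_k}$ both differ from $X_c$ at $s$ sites, then
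$$h(X_{v_j},X_{v_k})\le h(X_{v_j},X_c)+h(X_{v_k},X_c)-s\le D(v_j,v_k)-s .$$
By (R1), $s\le\eta$. The median of the points can differ from $X_c$ only at such a site, for one of the three pairs, or at a site where one of the points is inaccurate. It is therefore within $3\eta+9\eta=12\eta$ of $X_c$.

It follows that every stray of $Z$ is a stray of $Y$ or a median to which a stray of $Y$ contributed. By the quota, $b'\le(K+1)b\le 2^{36}b$.

An added median of three representatives represents a vertex that was missing from $Y$, and different ones represent different vertices, by Lemma 4(a) applied to $Z$. So at most $a+Kb$ medians are added, and at most $3a/K+3b$ points become exhausted. Call a representative in $Y$ *unavailable* if it is crowded in $Y$ or becomes exhausted. By Lemma 4(c), at most $3a/K+4b$ representatives are unavailable.

Call a vertex $u$ missing from $Y$ *remote* if, in some direction, all vertices within $18$ edges of $u$ are missing from $Y$. None of those vertices is a taxon. A vertex two edges from $u$ in that direction then has at least $2^{16}-1$ missing vertices in each of its directions. By Lemma 3, the number of remote vertices is at most $6a/(2^{16}-1)\le2^{-13}a$.

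For every other vertex $u$ missing from $Y$, choose a represented vertex within $18$ edges in each direction. The three representatives are pairwise within $37G$. A given representative is chosen for fewer than $2^{20}$ vertices $u$.

If none of the three is unavailable, their median is offered to $Z$. Then $Z$ has a point within $M/4+12\eta$ of $X_u$. By Lemma 4(b), at most $b'$ such vertices are missing from $Z$. Every vertex missing from $Z$ is also missing from $Y$, so
$$a'\le2^{-13}a+2^{20}\Bigl(\frac{3a}K+4b\Bigr)+(K+1)b\le2^{-12}a+2^{36}b. \qquad\square$$

**Lemma 7.** *If $Z$ has $a'$ missing vertices and $b'$ strays, then the draft built from $Z$ by Line I6 has defect at most $60a'+31b'$.*

*Proof.* Identify each representative with its vertex. Call a pair of points *correct* if it is an edge of $T$, and *incorrect* otherwise. We count the edges of $T$ that are absent from the new draft.

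*Edges that are not admissible.* At most $3a'$ edges have a missing end. By Lemma 4(c), at most $3b'$ have a crowded end. The ends of any other edge $e$ are within $m_e+M/8$ of each other, so they are on each other's lists.

A representative cannot veto $e$. Indeed, a vertex that is not an end of $e$ is at $D$-distance at least $m_e+M$ from one end. By (3), the corresponding points are at least $m_e+7M/8$ apart.

Suppose that a stray vetoes two edges $e,e'$ with no common end. Let $p$ and $p'$ be the ends of $e$ and $e'$ that are farthest apart in $T$. The triangle inequality through the stray gives $h(p,p')<m_e+m_{e'}+M/4$. But (3) gives $h(p,p')\ge m_e+m_{e'}+7M/8$. So the edges vetoed by one stray meet pairwise, and there are at most three of them.

In total, at most $3a'+6b'$ edges of $T$ are not admissible.

*Incorrect edges of the draft.* Let $p,q$ be an incorrect admissible pair of representatives. By (3), $D(p,q)<R$. If an interior vertex $z$ of their path were represented, then
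$$h(p,z)\le D(p,q)-7M/8<h(p,q),$$
and likewise for $h(q,z)$, so $z$ would veto the pair. Hence $p$ is adjacent in $T$ to a missing vertex.

Every incorrect admissible pair therefore contains a stray or one of at most $3a'$ neighbors of missing vertices. Degrees in the draft are at most three, so its number $\phi$ of incorrect edges satisfies $\phi\le3(b'+3a')$.

*Admissible edges that are rejected.* A correct pair may be rejected because one end already has its full degree. That degree equals its degree in $T$. So this end has as many incorrect edges in the draft as it has absent edges of $T$. Hence at most $2\phi$ correct pairs are rejected in this way.

A correct pair may also be rejected because it closes a cycle. These pairs, together with the accepted correct pairs, form a subforest of $T$, each of whose edges joins two vertices in one component of the draft. This subforest has no more edges than the draft. So at most $\phi$ correct pairs are rejected in this way.

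At most $3a'+6b'+3\phi\le30a'+15b'$ edges of $T$ are thus absent. A vertex of $T$ that keeps all its edges has no room for another, and is not flawed. The flawed vertices are therefore strays or ends of absent edges, and they number at most $b'+2(30a'+15b')$. □

We can now prove the main result.

**Theorem 3.** *Let $T$ be any binary topology with $n\ge4$ taxa, and let the history be $w$-diffuse. Suppose that $0<\delta<1$ and*
$$M\ge10^{11}\bigl(G^2/w+\ln(n/\delta)\bigr).$$
*The probability that the history is $(M,G)$-bounded and that IMT, given $M$ and $G$, does not output $T$ is at most $\delta$.*

*Proof.* By Theorem 1, it suffices to consider a regular history. The first draft has defect at most $2n-2$. If a round starts with defect $k$, then by Lemmas 5–7 the draft built from $Z$ has defect at most
$$60\cdot2^{-12}a+91\cdot2^{36}b\ \le\ \Bigl(\frac{1020}{4096}+\frac{91}{1024}\Bigr)k\ \le\ \frac k2 .$$
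In particular, $Z$ has at most $(2n-2)+k/2\le4n$ points, so Line I5 never stops the algorithm. After $\lceil\log_22n\rceil$ rounds the defect is less than one, and $F=T$. □

**Corollary 8.** *Consider a $\kappa$-even process on a binary topology with $n\ge 4$ taxa, all of whose edges have durations in $[f,g]$. Let $C=10^{11}$, and suppose that*
$$f\ge16C\kappa^2g^2,\qquad \ell\ge\frac{4C\kappa}{f}\ln\frac{2n}\delta .$$
*Then IMT with $M=f\ell/(2\kappa)$ and $G=\lfloor2g\ell\rfloor$ outputs the topology with probability at least $1-\delta$.*

*Proof.* The history is $w$-diffuse with $w=\ell/\kappa$, and $G^2/w\le4\kappa g^2\ell$. The hypotheses give (1) with $\delta/2$ in place of $\delta$.

The integrated total rate on an edge lies between $f\ell/\kappa$ and $g\ell$. By a time change, $m_e$ lies stochastically between Poisson variables with these two means. Chernoff bounds show that the history fails to be bounded with probability at most $4n\,e^{-f\ell/(8\kappa)}\le\delta/2$. Apply Theorem 3. □

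## 4 Limits of recovery

The next theorem shows that both conditions of Corollary 8 are needed, up to constant factors, and that limiting pairwise distances do not determine the topology.

The order $g^2$ in part (a) is the one at which Felsenstein (1978) found parsimony to fail. The example is a case of the mimicry by mixtures discovered by Matsen and Steel (2007). Part (b) is a standard argument, used for instance by Mossel and Steel (2004).

**Theorem 4.** *The following hold for $2$-even processes over a two-letter alphabet.*

*(a) If $g\le1$ and $f\le g^2/13$, then two distinct topologies on four taxa, with durations in $[f,g]$, can generate the same distribution of sequences for every $\ell$.*

*(b) Let $n\ge6$ be a multiple of three, and let every edge have duration $f$. An algorithm that succeeds with probability at least $1/2$ for every topology and process needs $\ell\ge f^{-1}\ln(n/4)$.*

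*(c) For every $g>0$, there are two distinct topologies on the same taxa, with all durations equal to $g$, under which every pair of taxa can have the same joint distribution of sequences.*

*Proof.*Ewe use the alphabet $\{-1,+1\}$, independent and identically distributed sites, and uniform root letters. Write $\sigma_x$ for the letter of taxon $x$ at one site. A symmetric substitution rate $\lambda$ acting for time $t$ multiplies the conditional mean of the letter by $e^{-2\lambda t}$.

(a) Take the topology $12|34$, with pendant edges of duration $g$. Each site tosses two hidden fair coins. The first sets the rate on the edges to taxa $1$ and $3$ to either $1/2$ or $1$. The second does the same for taxa $2$ and $4$. The middle edge has rate $1$ and duration $t$. With $\alpha$ uniform on $\{e^{-g},e^{-2g}\}$,
$$\mathbb E\sigma_1\sigma_2=\mathbb E\sigma_3\sigma_4=(\mathbb E\alpha)^2,\qquad \mathbb E\sigma_1\sigma_3=\mathbb E\sigma_2\sigma_4=e^{-2t}\,\mathbb E\alpha^2 .$$
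These values coincide for $t=\frac12\ln(1+\tanh^2(g/2))$. We have $g^2/13\le t\le g$, using $\tanh x\ge0.9x$ on $[0,\frac12]$ and $\ln(1+y)\ge0.8y$ on $[0,\frac14]$.

Odd moments vanish, and the remaining even moments are unchanged when taxa $2$ and $3$ are exchanged. So the distribution is invariant under this exchange, which turns the topology into $13|24$.

(b) Let all rates equal $1$. Fix a tree in which the taxa form $n/3$ branches of three taxa each, and choose the sibling pair in each branch uniformly and independently. The edge above a sibling pair has no substitution with probability $e^{-f\ell}$, independently for different branches. In that case the three taxa evolve independently for time $f$ from a common sequence, and the data carry no information about the choice of the pair.

The average success probability is therefore at most
$$\bigl(1-\tfrac23e^{-f\ell}\bigr)^{n/3}.$$
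If $f\ell<\ln(n/4)$, this is less than $e^{-8/9}<1/2$.

(c) Join four identical complete binary trees $B_1,\dots,B_4$ in the pattern $B_1B_2|B_3B_4$, so that each taxon is $d$ edges from the nearer end of the middle edge. Give all internal edges the symmetric rate $3/4$, and put $\theta=e^{-3g/2}$.

Each site draws two hidden uniform signs, one for $B_1\cup B_3$ and one for $B_2\cup B_4$. On a pendant edge, the rate of change toward the applicable sign $s$ is $3/4+\gamma$, and the rate away from it is $3/4-\gamma$, where $0\le\gamma\le1/4$. Given $s$ and the letter $\sigma$ of its parent, a taxon has mean $\theta\sigma+\beta s$, where $\beta=\frac43\gamma(1-\theta)$.

For large $d$ we can choose $\gamma$ so that $\beta^2=\theta^{2d}(1-\theta)$. The correlation between taxa of $B_1$ and $B_2$, or of $B_3$ and $B_4$, is $\theta^{2d}$. Between taxa of $B_1$ and $B_3$, or of $B_2$ and $B_4$, it is $\theta^{2d+1}+\beta^2=\theta^{2d}$. All letters have mean zero. Exchanging corresponding taxa of $B_2$ and $B_3$ therefore preserves every pairwise distribution, and it changes the topology. □

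In part (c), the Hamming, paralinear and LogDet matrices have the same limits under the two topologies. Yet for small $g$, Corollary 8 shows that IMT tells the topologies apart from $\mathcal O(g^{-1}\log n)$ sites.

## 5 Concluding remarks

For short edges, the recovery of a large tree does not depend on independence between sites or on a correct substitution model. It is enough that each edge carry more substitutions, by a constant factor, than both $\log n$ and the bound $G^2/w$ on the expected number of coincidences between two edges. Up to a constant factor, the same comparison with $G^2/w$ is already needed for four taxa. Depth adds no further restriction.

The result has clear limitations. The constants in the guarantee and in the running time are far too large for practical use, and we report no experiments. Unlike the algorithm of Csűrös (2002), IMT must be given bounds on the edges, although it need not know $w$. The sequences must be aligned, and events that change several sites at once are not covered.

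Probability enters the analysis of the algorithm only through (R1)–(R3). The same algorithm therefore succeeds under any other process for which these three conditions can be verified. It remains open to find the exact constant in the condition on $f/g^2$, and to obtain near-quadratic time when $G/M$ is unbounded.
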